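\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}

\begin{document}
\title{The Optimal Error of Average Tracking With Short Broadcasts and Link-Dependent Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately $N\ge4$ nodes can track the average of signals that start at zero and drift by at most $\rho$ per slot. In each slot, each node broadcasts $B\ge2$ bits with its label and a time stamp. Delays vary with link and time and are at most $\tau$, but a flooded bit always reaches every node within $D$ slots, where $2\le D\le\tau+1$. The graph is known and has two nodes linked to and from all others, as in the complete graph. We prove that, up to absolute constants, the least worst-case steady-state error of a deterministic tracker is $\rho(D+\min\{\tau,DN/B\})$. With shared randomness, against signals and delays fixed in advance, the least root-mean-square error is $\rho(D+\min\{\sqrt{D\tau/B},D\sqrt N/B\})$. The lower bounds allow arbitrary nonlinear algorithms with unlimited memory. They also hold on a family of bounded-degree graphs when $D\ge4\log_2N$.
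\end{abstract}

\section{Introduction}
Many distributed optimization methods rely on a subroutine that lets every node follow the average of changing local quantities \cite{zhu,kia}. In FROST \cite{frost} these quantities are gradients, and nodes broadcast without knowing who is listening. Ojha and Rajawat \cite{ojha} carry this approach over to delayed communication using the tracker of \cite{du}. They aim to let some nodes fall behind, and they compare the tracker in simulation with a naive scheme that waits for all local values. Their updates use one delay sequence for the whole network. We ask how good any tracker can be when different links fall behind at different times.

Suppose that some links are slow, with delay up to $\tau$, while the others can always carry a bit across the network in $D\ll\tau$ slots. With unlimited packets, nodes can relay everything they know, and signals drifting at rate $\rho$ are tracked with error $O(\rho D)$. With $B$-bit packets, values must be combined on the way. A sender does not know which of its links are currently fast, so its value may be counted twice or missed. We find the price of this uncertainty. In the model of Sections III and IV, on every known graph with two nodes linked to and from all others, the optimal deterministic and randomized errors are
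\begin{equation}\label{main}
e_{\rm det}\asymp\rho\Big(D+\min\Big\{\tau,\frac{DN}{B}\Big\}\Big),\qquad
e_{\rm rand}\asymp\rho\Big(D+\min\Big\{\sqrt{\frac{D\tau}{B}},\frac{D\sqrt N}{B}\Big\}\Big).
\end{equation}
Thus no deterministic tracker improves by more than a constant factor on the better of two naive schemes: waiting for the slowest link, or flooding the nodes' updates in turn. No choice of gain or calibration signal changes this. Shared randomness, independent of the signals and delays, reduces the dependence on $\tau$ to a square root and no further. Link dependence is essential. On the complete graph with a common delay, as in the updates of \cite{ojha}, the optimal error has order $\rho D$.

To our knowledge, neither law in \eqref{main} was known. Hendrickx and Tsitsiklis \cite{ht} prove impossibility results for anonymous broadcast networks, whereas our nodes have labels. Liang et al.\ \cite{liang} give a lower bound for row-stochastic optimization without delays or a packet limit. The closest results concern one-shot computation. Kuhn and Oshman \cite{ko} show that approximating the unknown size of a directed network of diameter two takes $\Omega(\min\{N,\varepsilon^{-2}\}/B)$ rounds. Here the nodes and the graph are known, and the algorithm may learn for an unlimited time before its error is measured. Chen et al.\ \cite{chen} study sums under node crashes and introduce the two-party \emph{cycle promise}, which also arises in our reduction. For a fixed cycle length, their two-party bound for relative error $\varepsilon$ has order $1/\varepsilon$. In our reduction a bound of that order gives nothing beyond $\rho D$. The square-root law needs order $1/\varepsilon^2$, which Lemma~\ref{lem:var} supplies in mean square.

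The proof of that lemma splits the conditional variance of a sum by coordinates. This idea appears in the gap-majority lemma of Sawettamalya and Yu \cite{sy}, who build on \cite{bgw}. Their lemma and its refinement \cite{wang} lose an additive constant of information per coordinate, which our ternary coordinates cannot afford. Our deterministic bound adapts the rank argument for the Sperner capacity of the cyclic triangle \cite{cald,blok}. Sperner capacity was applied to exact computation under the cycle promise in \cite{zhao}. The matching algorithm combines dithering \cite{aysal}, dyadic counters \cite{dwork} and multilevel sampling \cite{giles}. A square-root saving from randomization is also known for the message cost of count tracking without delays \cite{huang}.

Section II fixes notation and Section III describes the network. Section IV states the tracking problem. Section V develops the optimal trackers, and Section VI proves the upper and lower bounds. Section VII treats common delays and bounded degrees, and Section VIII concludes.

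\section{Notation}
The index $t$ counts time slots. We write $u\asymp v$ if $u/v$ lies between two positive absolute constants, and the letters $c,C$ denote such constants. We put $(u)_+=\max\{u,0\}$ and, for a random variable $Z$, $\|Z\|=(\E Z^2)^{1/2}$. Entropy in nats is denoted by $\Ent$. For a vector $X$, the symbol $X_{<l}$ means $(X_1,\dots,X_{l-1})$, and $X_{\le l}$, $X_{>l}$, $X_{\ge l}$ are defined likewise. The field with three elements is $\mathbb F_3$.

\section{Terminology for a Distributed Network}
The network is a directed graph $\mathcal G$ on the nodes $1,\dots,N$. A \emph{hub} is a node with links to and from every other node. Clocks are synchronized. In slot $t\ge1$, node $i$ does the following, in order.
\begin{enumerate}
\item It observes a real input $b_i(t)$.
\item It broadcasts one packet of $B$ bits.
\item From each in-neighbour $j$, it receives the packet that $j$ sent in slot $t-\tau_{ij}(t)$. It receives nothing from $j$ if this index is not positive.
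\item It outputs a real number $x_i(t)$.
\end{enumerate}
The delays $\tau_{ij}(t)$ are nonnegative integers. As in \cite{ojha}, a link presents one possibly old packet per slot, so some packets may never be seen. Each packet has a header giving its sender and sending slot. The header is not counted in $B$.

A delay schedule has \emph{latency at most $D$} if the following holds for every node $j$ and slot $s$. If $j$ broadcasts a token from slot $s$ on, and every other node broadcasts it in all slots after first receiving it, then all nodes have it by the end of slot $s+D-1$. On the complete graph, delays of at most $\tau$ give latency at most $\tau+1$. The latency can be much smaller, since a token can go around slow links.

\section{Problem Formulation}
Every node wishes to follow
\begin{equation}
\bar b(t)=\frac1N\sum_{i=1}^Nb_i(t)=\arg\min_{x\in\mathbb R}\frac1N\sum_{i=1}^N\big(x-b_i(t)\big)^2. \tag{P1}
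\end{equation}
These are the costs simulated in \cite{ojha}, with moving minimizers. Throughout, $\rho>0$, and the integers $N,B,D,\tau$ satisfy $N\ge4$, $B\ge2$ and $2\le D\le\tau+1$. We use three assumptions.
\begin{itemize}
\item[(A1)] $b_i(0)=0$ and $|b_i(t)-b_i(t-1)|\le\rho$ for all $i$ and $t$.
\item[(A2)] All delays are at most $\tau$, and the schedule has latency at most $D$.
\item[(A3)] Nodes 1 and 2 are hubs.
\end{itemize}
An \emph{instance} is a choice of inputs and delays satisfying (A1) and (A2).

The tracker used in \cite{ojha,du} is
\[
y_i(t+1)=y_i(t)+b_i(t+1)-b_i(t)-\kappa'\sum_ja_{ij}\big(y_i(t)-y_j(t-\tau(t))\big),
\]
with weights $a_{ij}$, gain $\kappa'$ and common delay $\tau(t)$. A second copy, driven by a square wave, measures the attenuation caused by the delay. We allow a much larger class, which contains every $B$-bit implementation of this scheme.
\begin{itemize}
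\item[(F1)] In a \emph{deterministic} tracker, the packets and outputs of a node are arbitrary functions of its label, the graph, the parameters and everything it has observed so far.
\item[(F2)] In a \emph{randomized} tracker, they may also depend on a random seed shared by all nodes. The instance does not depend on the seed.
\end{itemize}
The steady-state error of a tracker is
\[
\sup_{\text{instances}}\ \limsup_{t\to\infty}\ \max_i\|x_i(t)-\bar b(t)\|,
\]
where the expectation is over the seed. Its infima over the two classes are $e_{\rm det}$ and $e_{\rm rand}$. With
\[
\Lambda=\min\{\tau/D,\ N/B\},
\]
the laws \eqref{main} read $e_{\rm det}\asymp\rho D(1+\Lambda)$ and $e_{\rm rand}\asymp\rho D(1+\sqrt{\Lambda/B})$.

\section{Algorithm Development}
We first turn the fast links into a narrow channel that everyone can read. We then build an accurate but old estimate of the average. Finally we bring it up to date by polling random nodes.

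\subsection{A Shared Board}
\emph{Frame} $f\ge1$ consists of the slots $(f-1)D+1,\dots,fD$. Put $\lambda=\rho D$ and $B'=B-1$. One position of each packet is kept in reserve. A \emph{cell} is one of the other $B'$ positions in one frame.

Each cell has at most one owner, who chooses a bit at the start of the frame and broadcasts it in that position throughout. Every other node broadcasts there the OR of the bits it has received in that position from packets sent during the frame, or zero if there are none. By (A2), all nodes know the owner's bit when the frame ends. We say that the owner \emph{writes} the bit.

\subsection{Deterministic Average Tracking With Delays}
Let $P=2^J$ be the least power of two with $P\ge4$ and $P\ge\min\{2(\tau+1)/D,\,4N/B'\}$. The minimum is at most $8\Lambda$, so
\begin{equation}\label{P}
P\le4+16\Lambda .
\end{equation}
\emph{Period} $k\ge0$ consists of the frames $kP+1,\dots,(k+1)P$. At its start, node $i$ knows
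\[
q_i(k)=\Big\lfloor\frac{b_i(kPD)}{\lambda P}+U_i\Big\rfloor .
\]
In the deterministic tracker $U_i=0$. In the randomized tracker the $U_i$ are independent and uniform on $[0,1)$. By (A1), $q_i(0)=0$ and the increment $q_i(k)-q_i(k-1)$ lies in $\{-1,0,1\}$, so it fits in two bits. Put $\bar q(k)=\frac1N\sum_iq_i(k)$, let $L=PB'/4$, and define
\[
\hat b(k)=\lambda P\,\lfloor L\bar q(k)\rfloor/L .
\]
All nodes learn $\hat b(k)$ by the end of period $k+1$, using at most half of the $PB'$ cells of each period, as follows.

\textit{Flooding.} If $P\ge4N/B'$, every node writes its increment during period $k$. This takes $2N\le PB'/2$ cells.

\textit{Waiting.} Otherwise $PD\ge2(\tau+1)$. During period $k$, every node holds each of its two bits in the reserved position for $\tau+1$ consecutive slots. In the last of these slots, hub 1 receives a packet containing that bit. So it knows $\bar q(k)$ when the period ends. During period $k+1$ it writes $\lfloor L\bar q(k)\rfloor-\lfloor L\bar q(k-1)\rfloor$. This integer lies in $[-L,L]$ and fits in $2L=PB'/2$ cells.

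In slot $t$, let $f=\lfloor t/D\rfloor$ and $k^*=(\lfloor f/P\rfloor-2)_+$. The deterministic tracker outputs
\begin{equation}\label{detalg}
x_i(t)=\hat b(k^*).
\end{equation}

\subsection{Proposed Randomized Algorithm}
For $0\le j<J$ and $k\ge0$, \emph{block} $(j,k)$ consists of the frames $k2^j+1,\dots,(k+1)2^j$. We call $j$ its level. Each block of level $j$ is given $n_j=\lfloor\nu_j\rfloor$ of the cells inside it, where
\[
\nu_j=\tfrac15B'\,2^j\,2^{(j-J)/2}.
\]
We assign these cells in increasing order of level. Inside a block of level $j$, the levels up to $j$ need a fraction of the cells that is at most
\[
\sum_{l\le j}\frac{n_l}{2^lB'}\le\frac1{5(\sqrt2-1)}<\frac12 .
\]
Hence the assignment succeeds, and it leaves half of the cells of each period for Section V-B.

\textit{Polling.} Let $\delta_i(j,k)$ be the change of $b_i$ over block $(j,k)$, and let $\bar\delta(j,k)$ be its average over $i$. By (A1), $|\delta_i(j,k)|\le\lambda2^j$. For each cell given to the next block $(j,k+1)$, the seed picks an independent uniform owner $i$. The owner writes a fresh random sign with mean $\delta_i(j,k)/(\lambda2^j)$. Let $\hat\delta(j,k)$ be $\lambda2^j$ times the mean of these $n_j$ signs, or zero if $n_j=0$. All nodes know it by the end of frame $(k+2)2^j$.

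\textit{Output.} With $f$ and $k^*$ as above, put
\[
f_j=2^j\big(\lfloor f/2^j\rfloor-1\big)_+\quad(0\le j<J),\qquad f_J=k^*P .
\]
The number $(f_j-f_{j+1})/2^j$ lies in $\{0,1,2\}$ for $j<J-1$ and in $\{0,\dots,4\}$ for $j=J-1$. So the frames $f_{j+1}+1,\dots,f_j$ form a set $\mathcal B_j$ of at most four blocks of level $j$. Their polls are complete, since $f_j+2^j\le f$ whenever $f_j>0$. The randomized tracker outputs
\begin{equation}\label{randalg}
x_i(t)=\hat b(k^*)+\sum_{j=0}^{J-1}\ \sum_{(j,k)\in\mathcal B_j}\hat\delta(j,k).
\end{equation}

\section{Error Analysis}
We prove four lemmas and then combine them in Theorems~\ref{thm:up} and~\ref{thm:low}. The first lemma bounds the errors of the terms in \eqref{detalg} and \eqref{randalg}.

\begin{lemma}\label{lem:est}
In the deterministic tracker, $|\hat b(k)-\bar b(kPD)|\le4\lambda+\lambda P$. In the randomized tracker,
\[
\|\hat b(k)-\bar b(kPD)\|\le4\lambda+\frac{\lambda P}{2\sqrt N},\qquad
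\|\hat\delta(j,k)-\bar\delta(j,k)\|\le\lambda\sqrt{\frac{20P}{B}}\;2^{(j-J)/4}.
\]
\end{lemma}
\begin{proof}
We have $|\hat b(k)-\lambda P\bar q(k)|\le\lambda P/L\le4\lambda$. Each number $\lambda Pq_i(k)$ is within $\lambda P$ of $b_i(kPD)$. With uniform $U_i$, these $N$ errors are independent, with mean zero and variance at most $(\lambda P)^2/4$. This gives the bounds on $\hat b$.

If $n_j\ge1$, then $\hat\delta(j,k)$ is unbiased with variance at most $\lambda^24^j/n_j$. If $n_j=0$, its squared error is at most $\lambda^24^j$. Since $\max\{1,n_j\}\ge\nu_j/2$, the mean squared error is at most $2\lambda^24^j/\nu_j=10\lambda^2(P/B')2^{(j-J)/2}$. Finally, $B'\ge B/2$.
\end{proof}

The lower bounds rest on a two-party problem. A sign $z$ is heard by Alice, by Bob, or by both. We index the six possibilities by the pairs $(x,y)\in\mathbb F_3^2$ with $\xi=y-x\in\{0,1\}$. Alice hears $\alpha(x)$ and Bob hears $\beta(y)$, where $0$ means silence:
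\begin{equation}\label{table}
\begin{array}{c|rrrrrr}
 &v_1&v_2&v_3&v_4&v_5&v_6\\\hline
(x,y)&(0,0)&(0,1)&(1,1)&(1,2)&(2,2)&(2,0)\\
\alpha(x)&1&1&-1&-1&0&0\\
\beta(y)&1&0&0&-1&-1&1\\
z(x,y)&1&1&-1&-1&-1&1
\end{array}
\end{equation}
Cyclically consecutive columns share $x$ and $y$ alternately. The table also gives
\begin{equation}\label{ident}
\sum_{a=1}^6(-1)^az(v_a)=2,\qquad 3z=2\alpha+2\beta+2\xi-1 .
\end{equation}
A pair $X,Y\in\mathbb F_3^m$ is \emph{valid} if $\xi=Y-X\in\{0,1\}^m$. Alice holds $X$, Bob holds $Y$, and Alice wants to estimate
\[
W=\sum_{l=1}^mz_l,\qquad z_l=z(X_l,Y_l).
\]
They run a deterministic protocol whose transcript $\Pi$ has $K\ge1$ bits. Each bit is a function of the speaker's input and the earlier bits. Hence the inputs producing a given transcript form a \emph{rectangle}, that is, a product of a set of $X$'s and a set of $Y$'s.

\begin{lemma}\label{lem:var}
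Let $m\ge216K$ and let $(X,Y)$ be a uniformly random valid pair. Every estimate $\hat W(\Pi,X)$ satisfies $\E(\hat W-W)^2\ge m/18$.
\end{lemma}
\begin{proof}
Put $M_l=\E[W\mid\Pi,X,Y_{>l}]$ and $d_l=M_{l-1}-M_l$. Then $M_0=W$, and $M_m$ is the best estimate from $(\Pi,X)$. Martingale differences are orthogonal, so
\begin{equation}\label{orth}
\E(\hat W-W)^2\ge\sum_{l=1}^m\E d_l^2 .
\end{equation}

We first find the form of $d_l$. Given $(\Pi,X,Y_{>l})$, the vector $Y_{\le l}$ is uniform among those vectors that are valid with $X_{\le l}$ and that, joined to $Y_{>l}$, lie in Bob's side of the rectangle. This law does not involve $X_{>l}$. Thus
\[
M_l=\sum_{a>l}z_a+G_l(\Pi,X_{\le l},Y_{>l})
\]
for some function $G_l$, and
\[
d_l=z(X_l,Y_l)+G_{l-1}(\Pi,X_{<l},Y_{\ge l})-G_l(\Pi,X_{\le l},Y_{>l}).
\]
Condition on $R_l=(\Pi,X_{<l},Y_{>l})$. Then $d_l=z(X_l,Y_l)+\varphi(Y_l)-\psi(X_l)$ for two functions $\varphi,\psi$ on $\mathbb F_3$, which we set to zero at values of probability zero. Both cancel in the alternating sum over $v_1,\dots,v_6$. By \eqref{ident}, $\sum_a(-1)^ad_l(v_a)=2$, and so $\sum_ad_l(v_a)^2\ge2/3$. Let $p_a$ be the conditional probability that $(X_l,Y_l)=v_a$. We obtain
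\[
\E[d_l^2\mid R_l]\ge\tfrac23\min_ap_a .
\]

Next we bound $\min_ap_a$ from below. With $p_7=p_1$ and $0/0=0$, define
\[
I_l=\sum_{a=1}^6\frac{(p_a-p_{a+1})^2}{2(p_a+p_{a+1})}.
\]
Going around the cycle and applying Cauchy--Schwarz gives
\[
2\big(\max_ap_a-\min_ap_a\big)\le\sum_a|p_a-p_{a+1}|\le2\sqrt{I_l}.
\]
Since $\max_ap_a\ge1/6$, it follows that
\begin{equation}\label{dl}
\E d_l^2\ge\tfrac23\big(\tfrac16-\E\sqrt{I_l}\big).
\end{equation}

It remains to bound $\sum_l\E I_l$. By Pinsker's inequality, a bit with probabilities $\frac12\pm u$ has entropy at most $\ln2-2u^2$. Apply this to $\xi_l$ on each of the three pairs of columns sharing $x$ and the three pairs sharing $y$. Weighting each pair by its probability gives
\[
\E I_l\le2\ln2-\Ent(\xi_l\mid R_l,X_l)-\Ent(\xi_l\mid R_l,Y_l).
\]
The pair $(R_l,X_l)$ is a function of $(\Pi,X,\xi_{>l})$. Also $\xi$ is uniform and independent of $X$. The chain rule therefore gives
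\[
\sum_l\Ent(\xi_l\mid R_l,X_l)\ge\Ent(\xi\mid\Pi,X)\ge(m-K)\ln2 .
\]
Likewise $(R_l,Y_l)$ is a function of $(\Pi,Y,\xi_{<l})$, and $\xi$ is independent of $Y$. So the second sum of entropies obeys the same bound. Hence $\sum_l\E I_l\le2K\ln2$, and
\[
\sum_l\E\sqrt{I_l}\le\sqrt{2mK\ln2}\le m/12 .
\]
Together with \eqref{orth} and \eqref{dl}, this proves the lemma.
\end{proof}

On its worst input, a deterministic protocol has an error of order $m$ rather than $\sqrt m$.

\begin{lemma}\label{lem:det}
Let $m\ge216K$. For every estimate $\hat W(\Pi,X)$ there is a valid pair with $|\hat W-W|\ge m/30$.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We will present a fresh two-party problem in every window of time. The last lemma turns an error in each window into a steady-state error on a single instance.

\begin{lemma}\label{lem:persist}
Fix a tracker, a node $i$, a length $T$ and a random instance independent of the seed. Suppose that for every $k\ge1$, every estimate of $\bar b(kT)$ from the seed, the instance up to slot $(k-1)T$, and the observations of node $i$ up to slot $kT$ has mean squared error at least $\gamma^2$. Then the tracker has steady-state error at least $\gamma$.
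\end{lemma}
\begin{proof}
Project $x_i(kT)$ onto the interval with centre $\bar b((k-1)T)$ and radius $\rho T$. The result is an estimate of the stated kind, and its error is no larger than that of $x_i(kT)$. Let $\epsilon_k\le4\rho^2T^2$ be its squared error averaged over the seed alone. The reverse Fatou lemma gives $\E\limsup_k\epsilon_k\ge\gamma^2$. So some instance has $\limsup_k\epsilon_k\ge\gamma^2$.
\end{proof}

We can now prove the two halves of \eqref{main}, beginning with the upper bounds.

\begin{theorem}\label{thm:up}
Let (A1)--(A3) hold. At every node and in every slot, tracker \eqref{detalg} has error at most $C\rho D(1+\Lambda)$, and tracker \eqref{randalg} has root-mean-square error at most $C\rho D(1+\sqrt{\Lambda/B})$. Without (A3), the same bounds are attainable with $N/B$ in place of $\Lambda$.
\end{theorem}
\begin{proof}
Since $t-k^*PD<3PD$, Lemma~\ref{lem:est} bounds the error of \eqref{detalg} by $4\lambda+4\lambda P$. Now apply \eqref{P}.

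If every estimate in \eqref{randalg} is replaced by its target, the sum telescopes to $\bar b(f_0D)$. This is within $2\lambda$ of $\bar b(t)$. The triangle inequality and Lemma~\ref{lem:est} give
\[
\|x_i(t)-\bar b(t)\|\le6\lambda+\frac{\lambda P}{2\sqrt N}+\frac{4\lambda}{2^{1/4}-1}\sqrt{\frac{20P}B}.
\]
Since $\Lambda\le N/B$, we have $\Lambda/\sqrt N\le\sqrt{\Lambda/B}$. The claim now follows from \eqref{P}.

Only the waiting case uses a hub. Without (A3), let $P$ be the least power of two that is at least $\max\{4,4N/B'\}$, and always flood.
\end{proof}

The main result is that no tracker does better.

\begin{theorem}\label{thm:low}
On every graph satisfying (A3),
\[
e_{\rm det}\ge c\rho D(1+\Lambda),\qquad e_{\rm rand}\ge c\rho D\big(1+\sqrt{\Lambda/B}\big).
\]
Consequently \eqref{main} holds on every such graph.
\end{theorem}
\begin{proof}
Call the nodes $3,\dots,N$ \emph{sources}, and put $h=D-1$. The inputs of nodes 1 and 2 are always zero.

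\textit{Step 1: the term $\rho D$.} Give delay $0$ to links from sources to nodes 1 and 2, delay $h-1$ to links leaving nodes 1 and 2, and delay $h$ to links between sources. This schedule satisfies (A2). Keep $b_3=0$. In each window of $h$ slots, let $b_4,\dots,b_N$ move with a common slope $\pm\rho$, whose sign is a fresh fair coin. Nothing that node 3 observes by the end of a window depends on that window's sign. Lemma~\ref{lem:persist} gives
\[
e_{\rm det}\ge e_{\rm rand}\ge\rho h(N-3)/N\ge\rho D/8 .
\]
If $N-2<432B$, then $\Lambda\le433$ and the theorem follows. Assume from now on that $N-2\ge432B$.

\textit{Step 2: the instances.} Put
\[
r=\min\Big\{\Big\lfloor\frac\tau h\Big\rfloor,\Big\lfloor\frac{N-2}{432B}\Big\rfloor\Big\},\qquad T=rh,\qquad K=2Br,\qquad m=216K .
\]
Then $r\ge\max\{1,\Lambda/1728\}$, $T\le\tau$ and $m\le N-2$. Form $m$ disjoint groups of $w=\lfloor(N-2)/m\rfloor$ sources each, so that $wm\ge N/4$. The remaining sources are \emph{idle}. They have zero input and zero-delay links to nodes 1 and 2.

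Divide time into windows $t_0<t\le t_0+T$, where $t_0$ is a multiple of $T$. A link is \emph{frozen} in a window if its delay is $t-t_0$, so that it keeps presenting the packet of slot $t_0$. For each window choose a valid pair $(X,Y)$, and proceed as follows.
\begin{itemize}
\item The inputs in group $l$ move with slope $\rho\,z(X_l,Y_l)$.
\item Links from group $l$ to node 1 have delay zero if $\alpha(X_l)\ne0$ and are frozen otherwise.
\item Links from group $l$ to node 2 have delay zero if $\beta(Y_l)\ne0$ and are frozen otherwise.
\item Links between sources are frozen.
\item Links leaving nodes 1 and 2 have delay $t\bmod h$.
\end{itemize}
Assumption (A1) holds, and every delay is at most $T\le\tau$. By \eqref{table}, in every slot each source has a zero-delay link to node 1 or node 2. Among any $h$ consecutive slots there is one in which these two nodes reach everyone with zero delay. So the latency is at most $1+h=D$, also across window boundaries, and (A2) holds.

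\textit{Step 3: a window is a two-party protocol.} Fix a tracker, its seed and the instance up to slot $t_0$. All observations and packets up to that slot are then constants known to Alice and Bob.

Alice simulates node 1, the idle sources and the groups with $\alpha(X_l)\ne0$. She knows the slopes of these groups, since $z_l=\alpha(X_l)$ for them. Bob simulates node 2, the idle sources and the groups with $\beta(Y_l)\ne0$. In the slots $t_0+h,\dots,t_0+rh$ they exchange the packets of nodes 1 and 2. This takes $K$ bits.

By induction on the slot, each party has all the packets it needs. A source receives only exchanged packets and packets sent by slot $t_0$, with headers that do not depend on $(X,Y)$. Node 1 also receives current packets, but only from sources that Alice simulates, and $X$ determines which these are. The same holds for node 2 and Bob. Hence the observations of node 1 up to slot $t_0+T$ are a function of $(\Pi,X)$. On the other hand,
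\begin{equation}\label{change}
\bar b(t_0+T)=\bar b(t_0)+\frac{\rho Tw}N\,W,\qquad\frac{\rho Tw}N\ge\frac{\rho T}{4m}.
\end{equation}

\textit{Step 4: conclusion.} For a randomized tracker, draw the valid pairs of the windows independently and uniformly. By Lemma~\ref{lem:var} and \eqref{change}, Lemma~\ref{lem:persist} applies to node 1 with
\[
\gamma=\frac{\rho T}{4m}\sqrt{\frac m{18}}\ge\frac{\rho h}{353}\sqrt{\frac rB}\ge c\rho D\sqrt{\Lambda/B}.
\]
For a deterministic tracker, choose the pairs one window after another using Lemma~\ref{lem:det}. At the end of every window, node 1 then has error at least $\rho T/120\ge c\rho D\Lambda$. Combining these bounds with Step 1 completes the proof.
\end{proof}

For $D=2$ the lower bounds do not rely on packets being skipped. The links leaving nodes 1 and 2 then have no delay. The packets held back on a frozen link may all be delivered at the start of the next window, because Step 3 gives the whole past to both parties.

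\section{Examples}
We examine two further cases to locate the source of the loss. The first keeps the graph complete and removes the dependence of the delay on the receiver. It includes the common delay of \cite{ojha}.

\begin{proposition}\label{prop:common}
On the complete graph, restrict the instances to those with $\tau_{ij}(t)=\tau_j(t)$, or further to those with one common delay. In both cases $e_{\rm det}\asymp e_{\rm rand}\asymp\rho D$.
\end{proposition}
\begin{proof}
By (A2), in each frame some packet sent by $j$ during the frame reaches another node before the frame ends. It then reaches all nodes. Let $j$ broadcast $\lfloor b_j(kD)/\lambda\rfloor-\lfloor b_j((k-1)D)/\lambda\rfloor$ throughout frame $k+1$. Every node then knows each input to within $\lambda$, as it was at most $2D$ slots earlier. Averaging gives error at most $3\rho D$. For the lower bound, repeat Step 1 of Theorem~\ref{thm:low} with all delays equal to $D-1$.
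\end{proof}

For instance, take the complete graph with $D=B=2$ and $\tau\le N$. With a common delay the optimal error has order $\rho$. With link-dependent delays it has order $\rho\sqrt\tau$ for randomized trackers and $\rho\tau$ for deterministic ones.

The second case shows that the loss does not require nodes of large degree.

\begin{proposition}\label{prop:sparse}
For every $d\ge1$ there is a strongly connected graph on $N=2^{d+2}-3$ nodes, with all in-degrees and out-degrees at most four, on which both lower bounds of Theorem~\ref{thm:low} hold whenever $D\ge4d$. If also $\tau\ge DN/B$, they are tight up to constants.
\end{proposition}
\begin{proof}
Take three complete binary trees $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of depth $d$, with roots $1,2,3$, that share their $2^d\ge N/4$ leaves. The leaves are the sources, and all other nodes have zero input. Direct $\mathcal T_1$ and $\mathcal T_2$ towards their roots and $\mathcal T_3$ away from its root. Add the links $1\to3$ and $2\to3$. Also add links from each inner node of $\mathcal T_3$, including its root, to its counterparts in $\mathcal T_1$ and $\mathcal T_2$.

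Repeat the proof of Theorem~\ref{thm:low} with $h=D-2d\ge D/2$ and with $2^d$ sources in place of $N-2$. In Step 2, treat the link from a source to its parent in $\mathcal T_1$ or $\mathcal T_2$ as its link to node 1 or node 2, respectively. Give the two links into node 3 the delay $t\bmod h$, and all other links delay zero. A token reaches node 1 or 2 within $d$ slots, node 3 within $h$ more, and everyone within $d$ more. So (A2) holds.

In Step 3, Alice also simulates the inner nodes of $\mathcal T_1$ and $\mathcal T_3$, and Bob those of $\mathcal T_2$ and $\mathcal T_3$. They exchange the same $K$ bits, so Step 4 changes only in its constants.

In Step 1, give the two links into node 3 delay $h-1$ and all others delay zero. Let all sources move with the random slope. Node 3 again learns nothing about the sign during its window, and its error is at least $\rho h/4$.

Finally, $\tau\ge DN/B$ means $\Lambda=N/B$, so tightness follows from the last part of Theorem~\ref{thm:up}.
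\end{proof}

\section{Conclusion}
We determined, up to absolute constants, the optimal error of average tracking with $B$-bit broadcasts and link-dependent delays on known graphs with two hubs. The error $O(\rho D)$ is attainable deterministically exactly when $\tau=O(D)$ or $B=\Omega(N)$. With shared randomness and instances fixed in advance, it is attainable exactly when $B=\Omega(\min\{\tau/D,\sqrt N\})$. The optimal error on an arbitrary given graph remains open, as does the case of delays drawn independently at random.

\section*{Appendix A}
\begin{proof}[Proof of Lemma~\ref{lem:det}]
Classify the vectors $X\in\mathbb F_3^m$ by the transcript of the input $(X,X)$ and by the value of $\sum_l\beta(X_l)$. Some class $\mathcal S$ has
\[
|\mathcal S|\ge\frac{3^m}{2^K(2m+1)} .
\]
We claim that $\mathcal S$ contains a valid pair $X,Y$ for which $Y-X$ has more than $m/10$ ones.

Suppose not. Let $V$ be the number of vectors in $\{0,1\}^m$ with at most $m/10$ ones. The binary entropy of $1/10$ is less than $0.47$ bits, so $V\le2^{0.47m}$. Each element of $\mathcal S$ forms a valid pair, in either order, with at most $2V$ elements of $\mathcal S$, itself included. A greedy choice gives $\mathcal S'\subseteq\mathcal S$ with $|\mathcal S'|\ge|\mathcal S|/(2V)$ in which no two distinct elements form a valid pair.

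For $X\in\mathcal S'$, consider the polynomial
\[
Q_X(Y)=\prod_{l=1}^m(Y_l-X_l-2)
\]
over $\mathbb F_3$. It equals 1 at $Y=X$. It vanishes at every other $Y\in\mathcal S'$, since some coordinate of $Y-X$ equals 2. These polynomials are therefore linearly independent. They are multilinear, so $|\mathcal S'|\le2^m$. Combining the estimates gives
\[
(\log_23-1.47)\,m\le K+1+\log_2(2m+1).
\]
Since $K\le m/216$, this implies $0.11m\le1+\log_2(2m+1)$, which is false for $m\ge216$. The claim follows.

Take $X,Y$ as in the claim. The inputs $(X,X)$ and $(Y,Y)$ have the same transcript. By the rectangle property, $(X,Y)$ has it too. So Alice gives the same estimate on $(X,X)$ and $(X,Y)$. The sums of $\alpha$ and of $\beta$ also agree on these two inputs. By the second identity in \eqref{ident}, their values of $W$ differ by more than $\frac23\cdot\frac m{10}=\frac m{15}$. The estimate is thus wrong by at least $m/30$ on one of them.
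\end{proof}

\end{document}
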